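\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\arch}{\mathit{arch}}
\newcommand{\Cons}{\mathit{Cons}}
\newcommand{\val}{\mathit{val}}
\newcommand{\orig}{\mathsf{orig}}
\newcommand{\dup}{\mathsf{dup}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{The Proof Strength of Self-Consistency Checking with Symbolic Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symbolic quick error detection (SQED) checks that a processor agrees with itself, and so needs no functional specification. For an unbounded guarantee, the check must start in a symbolic state, constrained so as to exclude spurious counterexamples. Lonsing, Mitra, and Barrett left open how this can be done. We study the size of such constraints for processors given as Boolean circuits. Unless $\PSPACE\subseteq\NPpoly$, polynomial-size inductive invariants cannot even prove that repeating a long computation gives the same result. A small relation between two symbolic states does prove it. Our main theorem shows that this fact is all that separates invariants from the quantified propositional calculus with SAT-checked propositional steps. Every proof of size $m$ in that calculus that a processor is self-consistent can be turned into a quantifier-free certificate of size $\poly(m)$, checked by six one-step SAT queries. The certificate uses one lemma: the self-consistency of a helper processor that depends only on $m$. The converse translation is polynomial as well. For single-instruction correct processors, these certificates prove full correctness. The results concern the existence and size of certificates, not the search for them.
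\end{abstract}

\section{Introduction}

Formal verification of a processor usually requires two kinds of manual work: writing a specification and finding invariants. Symbolic quick error detection (SQED)~\cite{lin} avoids much of the first. It executes an instruction sequence twice on equal inputs and uses bounded model checking~\cite{bmc} to look for unequal results. Lonsing, Mitra, and Barrett~\cite{lmb} proved that this check is sound. They also proved that a variant with reset instructions finds every bug of a processor whose instructions are correct in initial states.

That completeness result refers to tests of unbounded length. To cover all of them with a bounded check, one starts from a symbolic state~\cite{s2qed,gapfree,ganesan}. Unreachable start states then cause spurious counterexamples, so the start state must be constrained. How to do this with a guarantee is the first open problem in the conclusion of~\cite{lmb}. There is empirical evidence that self-consistency tolerates unreachable states better than conventional properties do~\cite{aqed}. This suggests a more basic question: can self-consistency replace invariants, as it replaces specifications?

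Some suitable constraint always exists, namely reachability, so the issue is size. We measure size against the quantified propositional calculus~\cite{kp}, with propositional steps delegated to a SAT solver. Its formulas can express any polynomial-space predicate, including reachability. It also accommodates chains of history and prophecy variables.

Our \textbf{main results}, for processors given as Boolean circuits, are as follows.
\begin{itemize}
\item We introduce \emph{pair certificates}, which compare a run with the same run restarted after its first instruction. For a simple family of processors that carry out QED tests internally, they have polynomial size. Invariants for these processors need exponential size if they are clausal or treat the datapath as uninterpreted. General invariants, even with auxiliary variables, need superpolynomial size unless $\PSPACE\subseteq\NPpoly$ (Theorem~\ref{thm:sep}).
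\item An \emph{assisted certificate} is an ordinary inductive proof that may assume the self-consistency of a helper processor, established by a pair certificate. Assisted certificates and quantified proofs can be translated into each other in polynomial time. The helper can be chosen to depend only on the size of the proof (Theorem~\ref{thm:main}).
\end{itemize}
Hence a processor has a small symbolic-start check of this form without any counterexample exactly when it has a short quantified proof. Some such condition is unavoidable unless $\PSPACE=\Sigma_2^p$ (Proposition~\ref{prop:limit}).

Section~\ref{sec:overview} explains the ideas informally. Sections~\ref{sec:model} and~\ref{sec:proofs} define processors and proofs. Section~\ref{sec:pair} treats pair certificates, and Section~\ref{sec:main} proves the equivalence. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

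\section{Overview of the Approach}\label{sec:overview}

A QED test runs original instructions on one set of locations and duplicates on another. The duplicates may lag behind, and this lag makes invariants expensive.

\begin{example}[One Symbolic State]
Locations $x$ and $y$ start out equal. An original instruction sets $x:=f(x)$ and increments a counter $d$. A duplicate sets $y:=f(y)$ and decrements $d$. The test requires $x=y$ whenever $d=0$. Any invariant that proves this must say $x=f^d(y)$. With $d$ in binary, it must predict an exponentially long computation.
\end{example}

\begin{example}[Two Symbolic States]
Start a second copy of the test just after the first original instruction. Its duplicate location holds $y'=f(y)$, and it skips the first duplicate. The relation $y'=f(y)$ persists until that duplicate is executed, and the copies coincide afterwards. So the first copy fails only if the second does, and the second has a shorter history. This induction mentions $f$ only once.
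\end{example}

The statement proved here looks weak. To see how it can support other proofs, let $f$ be one step of an evaluator for quantified Boolean formulas. A verification-only driver pauses the design between instructions and evaluates the formulas of a quantified proof on the current state. A small invariant cannot say that the answers are right. It can say that the design fails only if a few answers contradict each other, for instance by making $A\wedge B$ true and $A$ false.

In that event, the driver runs the duplicates of the offending evaluations side by side. The duplicate for $A\wedge B$ visibly contains the one for $A$, so a small invariant can track them together. They cannot both reproduce their original answers. Thus a failure of the design would make a QED test of the evaluator fail. The evaluations are exponentially long, but the SAT queries only ever examine one step.

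\section{Processor Model}\label{sec:model}

We use the model of~\cite{lmb} at the bit level. The format of instructions will not matter.

\begin{definition}[Processor]
The states of a \emph{processor} $\Pc$ are pairs $s=(\arch(s),h)$ of bit vectors, the architectural and the non-architectural part. Instructions are bit vectors, and a circuit computes the successor state $T(s,i)$. The size of that circuit, including its inputs, is $|\Pc|$. For a fixed vector $h_0$, we write $s^\circ=(\arch(s),h_0)$. A state is \emph{initial} if $s=s^\circ$, and \emph{reachable} if some instruction sequence leads to it from an initial state.
\end{definition}

The map $s\mapsto s^\circ$ is the soft reset of~\cite{lmb}. We use it only inside formulas, so the hardware need not implement it.

\begin{definition}[Self-Consistency]
The step $(s,i)$ is \emph{consistent}, written $\Cons(s,i)$, if
\[
\arch(T(s,i))=\arch(T(s^\circ,i)).
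\]
Processor $\Pc$ is \emph{self-consistent} if all steps from reachable states are consistent.
\end{definition}

A specification prescribes the next architectural state as a function of the current one and the instruction. A processor is \emph{correct} if it obeys the specification in all reachable states, and \emph{single-instruction correct} if it does so in all initial states. The following is a reformulation of the hard-reset theorem of~\cite{lmb}.

\begin{proposition}\label{prop:correct}
A processor is correct iff it is single-instruction correct and self-consistent.
\end{proposition}
\begin{proof}
Correctness includes single-instruction correctness. Given the latter, $\arch(T(s^\circ,i))$ is the specified result, so $\Cons(s,i)$ says that the step obeys the specification.
\end{proof}

\section{Formalizing Unbounded Proofs}\label{sec:proofs}

\begin{definition}[Safe Invariant]
A set $K$ of states is a \emph{safe invariant} if it contains the initial states, and $s\in K$ implies $\Cons(s,i)$ and $T(s,i)\in K$ for all $i$. A circuit $C(s,u)$ with auxiliary inputs $u$ \emph{represents} the set $\{s\mid\exists u\,C(s,u)\}$.
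\end{definition}

This covers the usual inductive proofs from one symbolic state~\cite{kind}. Given a constraint $C$, call a path admissible if its states satisfy $C$ and its steps are consistent. Such a proof checks that all paths of at most $k$ steps from initial states are admissible. It also checks that every admissible path of $k$ steps stays admissible when extended by one step. The last states of these two kinds of paths form a safe invariant. Taking the path as auxiliary input represents it in size $\poly(k,|C|,|\Pc|)$. Additional latches that only observe $\Pc$ can be made auxiliary too.

Next we define quantified proofs. An \emph{atom} is a Boolean circuit whose inputs are labeled by variables or constants. The constants $0$ and $1$ are themselves atoms. \emph{Formulas} are built from atoms by binary connectives and $\forall$, with $\neg$ and $\exists$ as abbreviations. Free and bound variables come from disjoint sets. We write $A[t]$ for the body of $\forall x\,A$ with $x$ replaced by $t$.

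\begin{definition}[Derivation]
A \emph{derivation} is a sequence of formulas, called lines, each of one of these kinds.
\begin{enumerate}
\item[(P)] A formula that is true under every valuation that makes all earlier lines true. A valuation assigns bits to the free variables and, independently, to the syntactically distinct outermost quantified subformulas.
\item[(I)] $(\forall x\,A)\rightarrow A[t]$, for a constant or free variable $t$.
\item[(G)] $B\rightarrow\forall x\,A$, where $B\rightarrow A[y]$ is an earlier line and the free variable $y$ does not occur in the new line.
\end{enumerate}
Its \emph{size} is its total length.
\end{definition}

Rule (P) is checked by one SAT query. Apart from this, the system is a Hilbert-style form of the calculus $G$ of Kraj\'{\i}\v{c}ek and Pudl\'ak~\cite{kp}. Quantifier alternation is unrestricted.

\begin{definition}[Quantified Proof]
A \emph{quantified proof} for $\Pc$ is a derivation that contains the lines
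\begin{gather}
s=s^\circ\rightarrow K(s),\label{eq:k1}\\
K(s)\wedge s'=T(s,i)\rightarrow\Cons(s,i)\wedge K(s'),\label{eq:k2}
\end{gather}
for a formula $K(s)$ whose free variables are state bits. The equations and $\Cons(s,i)$ are atoms.
\end{definition}

\begin{example}[History and Prophecy]
Suppose the safety of one system is reduced to that of another by a simulation $S(s,q)$, with circuits for $S$ and for the matching states. If $K'$ proves the second system safe, then $\exists q\,(S\wedge K')$ proves the first safe when $S$ is a forward simulation. For a backward simulation, $\forall q\,(S\rightarrow K')$ does. The formula grows additively. A chain of such reductions that ends in a circuit invariant therefore gives a quantified proof of polynomial size. This includes history and prophecy variables~\cite{al,lv}.
\end{example}

\section{Self-Consistency as a Proof Rule}\label{sec:pair}

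We now constrain a pair of symbolic states. Neither state is required to be reachable.

\begin{definition}[Pair Certificate]
A \emph{pair certificate} for $\Pc$ is a circuit $R(s,s')$ such that, for all $s,s',i$:
\begin{enumerate}
\item[(R1)] if $s$ is initial and $u=T(s,i)$, then $R(u,u^\circ)$;
\item[(R2)] $R(s,s')$ implies $R(T(s,i),T(s',i))$;
\item[(R3)] $R(s,s')$ implies $\arch(s)=\arch(s')$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pair}
Let $R$ be a pair certificate and $R^*$ its reflexive transitive closure. Then $K=\{s\mid R^*(s,s^\circ)\}$ is a safe invariant. In particular, $\Pc$ is self-consistent.
\end{lemma}
\begin{proof}
By induction along $R$-paths, (R2) and (R3) hold for $R^*$. Initial states belong to $K$ by reflexivity. Let $s\in K$, $u=T(s,i)$, and $v=T(s^\circ,i)$. Then $R^*(u,v)$, so $\arch(u)=\arch(v)$. This is $\Cons(s,i)$, and it also gives $u^\circ=v^\circ$. By (R1) we have $R(v,v^\circ)$. Hence $u\in K$.
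\end{proof}

Conversely, if a circuit $C(s)$ defines a safe invariant, then $C(s)\wedge C(s')\wedge\arch(s)=\arch(s')$ is a pair certificate. So every self-consistent processor has one.

The following processor carries out an interleaved QED test whose duplicate location is non-architectural.

\begin{definition}[Replay Processor]
Let $X$ be the set of words of some width, let $f_a:X\rightarrow X$ be a circuit for each $a$ in a set $\Sigma$ of one or two opcodes, and let $D=2^\ell-1$ with $\ell\ge1$. The architectural state is $(x,d)$ with $x\in X$ and $0\le d\le D$. The non-architectural state consists of $y\in X$ and a \emph{log} $w\in\Sigma^{\le D}$, initially $0$ and the empty word $\eps$.

The \emph{checkpoint} $z$ is $y$ if $w\ne\eps$, and $x$ otherwise. We describe a state by $[x,d,z,w]$. Instruction $\load_v$, for $v\in X$, leads to $[v,0,v,\eps]$. If $|w|\le d$, there are also these transitions:
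\begin{itemize}
\item If $d<D$, then $\orig_a$ leads to $[f_a(x),d+1,z,wa]$.
\item If $|w|<d$, then $\dup$ leads to $[x,d-1,z,w]$.
\item If $w=aw'$ and $|w|=d>1$, then $\dup$ leads to $[x,d-1,f_a(z),w']$.
\item If $w=a$ and $d=1$, then $\dup$ leads to $[f_a(z),0,f_a(z),\eps]$.
\end{itemize}
In all other cases, and under $\nop$, the state is unchanged.
\end{definition}

The last transition is consistent iff $f_a(z)=x$, which is the QED check. With one opcode, the log is stored as a binary length. With two, it also has $D$ bits for its entries, newest first.

\begin{lemma}\label{lem:replay}
Let $R$ relate two states of a replay processor if they have the same description, or have the forms
\[
[x,d,z,aw]\quad\text{and}\quad[x,d,f_a(z),w]
\]
with $|aw|\le d$. Then $R$ is a pair certificate.
\end{lemma}
\begin{proof}
(R3) is immediate. For (R1), start in $[x,d,x,\eps]$. If $d<D$, then $\orig_a$ gives $u=[f_a(x),d+1,x,a]$ and $u^\circ=[f_a(x),d+1,f_a(x),\eps]$, which are related. In every other case the log stays empty, so $u$ and $u^\circ$ have the same description.

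For (R2), equal descriptions stay equal. Consider a pair of the second form. A load makes the states equal, while $\nop$ and $\orig_b$ preserve the form. So does $\dup$ if $|aw|<d$. If $|aw|=d$, then $\dup$ takes the second state to $[x,d-1,f_a(z),w]$. It takes the first state there as well. For $d=1$ this uses $f_a(z)=x$, which holds because the second log is empty.
\end{proof}

\begin{theorem}\label{thm:sep}
Each of the following families of replay processors has pair certificates of size polynomial in the size of the processor.
\begin{enumerate}
\item Let $X=\Sigma=\{0,1\}$ and $f_a(x)=x\oplus a$. The certificate can be a CNF. Every CNF over the state bits that defines a safe invariant has at least $2^D$ clauses.
\item Let $X=\{0,1\}^{\ell+1}$, with one opcode whose function $f$ is an uninterpreted gate. The certificate has one $f$-gate. Every circuit that represents a safe invariant for all $f$ has at least $2^\ell-1$ such gates.
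\item Let $f$ be the step function of a polynomial-space machine for a $\PSPACE$-complete language, and let $D$ bound its running time, with $\ell$ polynomial. Safe invariants cannot be represented in polynomial size unless $\PSPACE\subseteq\NPpoly$.
\end{enumerate}
\end{theorem}
\begin{proof}
The certificates are those of Lemma~\ref{lem:replay}. In case~1, fix the $O(\log D)$ bits of the two states that are not log entries. Then $R$ is either false, or a conjunction of bit equalities and at most one literal. This gives a CNF of size $\poly(D)$.

For the lower bounds, let $K$ be a safe invariant, let $|w|=D$, and let $f_w$ apply the opcodes of $w$ in order. We claim that
\begin{equation}\label{eq:computes}
[v,D,z,w]\in K\quad\text{iff}\quad v=f_w(z).
\end{equation}
If $v=f_w(z)$, the state is reached from $[z,0,z,\eps]$ by $D$ originals. If the state is in $K$, then $D$ duplicates from it are all consistent, and the last one checks $v=f_w(z)$.

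In case~1, fix $z=0$ and $d=|w|=D$. By~\eqref{eq:computes}, the CNF now defines a parity constraint on $D+1$ bits. Each non-tautological clause must contain all these bits, and so excludes only one of the $2^D$ violating assignments.

In case~2, take $f(j)=\min(j+1,D+1)$. The circuit accepts $[D,D,0,a^D]$ with some auxiliary input. If it has fewer than $D$ gates for $f$, some $j<D$ is not queried. Redefine $f(j)=D+1$. The circuit still accepts, but now $f^D(0)=D+1$, contrary to~\eqref{eq:computes}.

In case~3, let halting configurations be fixed points of $f$, and let $v$ be the unique accepting one. The machine accepts from $z$ iff $[v,D,z,a^D]\in K$. A representation of $K$ is thus a nondeterministic circuit for the language.
\end{proof}

\section{Soundness and Polynomial Completeness}\label{sec:main}

We now allow an inductive proof to use a self-consistency lemma. Before $\Pc$ executes an instruction, a \emph{driver} with state $g$ runs a helper processor for finitely many steps. Neither affects $\Pc$.

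\begin{definition}[Assisted Certificate]
An \emph{assisted certificate} for $\Pc$ consists of a processor $\Wc$ with a pair certificate, an initial state $q_0$ of $\Wc$, a bit vector $g_0$, and circuits $J,r,\mu,\nu$. These circuits read a \emph{configuration} $c=(s,i,g,q)$, where $(s,i)$ is a step of $\Pc$ and $q$ is a state of $\Wc$. The \emph{rank} $r(c)$ is a natural number in binary. We require:
\begin{enumerate}
\item[(A1)] $J(s,i,g_0,q_0)$ holds for all initial $s$ and all $i$.
\item[(A2)] Suppose $J(c)$, $r(c)>0$, $\mu(c)=(g',j)$, and $\Cons_\Wc(q,j)$. Then $c'=(s,i,g',T_\Wc(q,j))$ satisfies $J(c')$ and $r(c')<r(c)$.
\item[(A3)] Suppose $J(c)$ and $r(c)=0$. Then $\Cons(s,i)$ holds, and $J(T(s,i),i',\nu(c),q)$ holds for all $i'$.
\end{enumerate}
\end{definition}

Conditions (R1)--(R3) and (A1)--(A3) are six SAT queries. Each starts from symbolic states and covers at most one step.

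\begin{lemma}\label{lem:sound}
A processor with an assisted certificate is self-consistent.
\end{lemma}
\begin{proof}
We show that for every reachable $s$ and every $i$, there are $g$ and a reachable $q$ with $J(s,i,g,q)$. For initial $s$ this is (A1). By Lemma~\ref{lem:pair}, all steps of $\Wc$ from reachable states are consistent. So (A2) can be applied until the rank is zero. Then (A3) gives $\Cons(s,i)$ and the statement for $T(s,i)$.
\end{proof}

We turn to completeness. A \emph{claim} is a pair $(\varphi,v)$ of a closed formula and a bit. A formula $A\star B$ has \emph{children} $A,B$ and connective $\star$. A formula $\forall x\,A$ has children $A[0],A[1]$ and connective $\wedge$.

\begin{definition}[Conflict]
A list of claims has a \emph{conflict} if it contains, at distinct positions, one of the following:
\begin{enumerate}
\item[(C1)] $(\varphi,v)$, where $\varphi$ is an atom whose value is not $v$;
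\item[(C2)] $(\varphi,0)$ and $(\varphi,1)$;
\item[(C3)] $(\varphi,v)$, $(\varphi_0,v_0)$, and $(\varphi_1,v_1)$, where $\varphi$ has children $\varphi_0,\varphi_1$ and connective $\star$, and $v\ne v_0\star v_1$.
\end{enumerate}
\end{definition}

The next lemma reads a derivation as a strategy for exposing a liar, in the manner of Pudl\'ak and Buss~\cite{pb}.

\begin{lemma}\label{lem:ask}
From a quantified proof of size $m$ we obtain a polynomial-time procedure with the following behavior on input $(s,i)$. Its list of claims starts empty if $s$ is initial, and as $(K(s),1)$ otherwise. It adaptively asks for the values of at most $3m(m+1)$ closed instances of subformulas of the proof, and appends the answers as claims. Whatever the answers, either the final list has a conflict, or $\Cons(s,i)$ holds and the list contains $(K(T(s,i)),1)$.
\end{lemma}
\begin{proof}
For an assignment $\alpha$ to the free variables, let $A\alpha$ denote the resulting closed instance of $A$. To \emph{open} $\alpha$, go through all subformulas $A$ of the derivation that are not in the scope of a quantifier. Ask for $A\alpha$ and, unless it is an atom, separately for each child. This takes at most $3m$ questions.

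Suppose the list then has no conflict. By (C2), it defines a partial function $\val$ on formulas. Extend $\alpha$ to a valuation by giving each outermost quantified subformula $Q$ the value $\val(Q\alpha)$. By (C1) and (C3), each line $L$ has value $\val(L\alpha)$ under this valuation.

Suppose some line is false, and consider the first one. It is not of kind (P). Nor is it of kind (I), since $A[t]\alpha$ is a child of $(\forall x\,A)\alpha$. So it is a line $B\rightarrow\forall x\,A$ of kind (G). We have $\val(B\alpha)=1$, and $\val(A[e]\alpha)=0$ for some bit $e$. Open $\alpha'=\alpha[y:=e]$, where $y$ is the variable of the rule. Then $B\alpha'$ is the formula $B\alpha$, and $A[y]\alpha'$ is the formula $A[e]\alpha$. Unless a conflict has appeared, the premise is false under $\alpha'$. The first false line has moved strictly upwards, so repeating this move produces a conflict within $m$ rounds.

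The procedure begins by opening the assignment that gives the variables $s,i,s'$ the values $s,i,T(s,i)$ and all others $0$. It repeats the move while there is a false line and no conflict. If it ends without a conflict, all lines were true under the first assignment. Then $\val(K(s))=1$, by~\eqref{eq:k1} or by the first claim. Line~\eqref{eq:k2} gives the conclusion.
\end{proof}

The helper will answer these questions by iterating an evaluator $F$ on closed formulas:
\begin{itemize}
\item $F$ maps an atom to its value, and $\forall x\,A$ to $A[0]\wedge A[1]$.
\item $F$ maps $A\star B$ to $F(A)\star B$ if $A$ is not a constant, to $A\star F(B)$ if only $A$ is a constant, and to its value if both are.
\end{itemize}
Let $|A|$ be the number of nodes of $A$, counting an atom as one. To bound time and space, set $\tau=0$ on constants, $\tau=1$ on other atoms, $\sigma=1$ on all atoms, and
\begin{align*}
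\tau(A\star B)&=1+\tau(A)+\tau(B),\\
\tau(\forall x\,A)&=2+2\tau(A),\\
\sigma(A\star B)&=1+\max(\sigma(A)+|B|,\,1+\sigma(B)),\\
\sigma(\forall x\,A)&=1+\sigma(A)+|A|.
\end{align*}
Both measures are computable in polynomial time. Structural induction gives $|\varphi|\le\sigma(\varphi)\le|\varphi|^2$ and $\tau(\varphi)+2\le3\cdot2^{|\varphi|-1}$. It also shows that $F$ never increases $\sigma$, and strictly decreases $\tau$ except on constants.

Let $\Phi_m$ be the set of closed formulas with $\sigma\le m^2$ whose atoms have at most $m$ nodes and whose variables are among $m$ fixed names. This set is closed under $F$ and decidable in polynomial time. Its members fit into words of $\poly(m)$ bits. Let $F$ fix all other words, and put $D=2^{m+1}-1$. After renaming the variables of the proof, every question $\varphi$ in Lemma~\ref{lem:ask} lies in $\Phi_m$ and has $\tau(\varphi)\le D$.

\begin{definition}[Universal Helper]
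The processor $\Wc_m$ consists of $k=3m(m+1)+2$ independent \emph{units}. Each is a replay processor with bound $D$ and one opcode $a$, where $f_a=F$. An instruction of $\Wc_m$ gives one instruction to each unit. A unit \emph{holds} the claim $(\varphi,v)$ if its state is $[v,d,\varphi,a^d]$ with $\varphi\in\Phi_m$ and $\tau(\varphi)\le d$.
\end{definition}

The conjunction of the relations from Lemma~\ref{lem:replay} is a pair certificate for $\Wc_m$. A step of $\Wc_m$ is consistent iff it is consistent in every unit. Below, units that are not mentioned receive $\nop$. Let $\Delta(q)$ be the sum of the counters $d$ in state $q$.

\begin{lemma}\label{lem:conflict}
Suppose the claims held in a state $q$ of $\Wc_m$, reachable or not, have a conflict. Then $\Delta(q)>0$, and we can compute in polynomial time an instruction with the following property. If its step from $q$ is consistent, it decreases $\Delta$ and leads to a state whose claims again have a conflict.
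\end{lemma}
\begin{proof}
Suppose a unit holds $(\varphi,v)$ and $\varphi$ is not the constant $v$. Then $d>0$, because an empty log forces the checkpoint to equal $v$. After a consistent $\dup$, the unit holds $(F(\varphi),v)$. For $d>1$ this follows from the properties of $\tau$ and $\Phi_m$. For $d=1$, consistency means $F(\varphi)=v$, and the new state is $[v,0,v,\eps]$. We call this \emph{advancing} the claim. It decreases $\Delta$.

If there is a conflict (C1), advance its claim. The result is again (C1). Otherwise every held claim about a constant is right. In a conflict (C2), $\varphi$ is then not a constant, and advancing both claims gives (C2). For (C3) there are four cases.
\begin{itemize}
\item If $\varphi=\forall x\,A$, advance its claim only. Its children and connective are unchanged.
\item If $\varphi=\varphi_0\star\varphi_1$ and $\varphi_0$ is not a constant, advance the claims about $\varphi$ and $\varphi_0$. The new formulas are $F(\varphi_0)\star\varphi_1$ and $F(\varphi_0)$.
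\item If $\varphi=\varphi_0\star\varphi_1$ and only $\varphi_0$ is a constant, advance the claims about $\varphi$ and $\varphi_1$.
\item If $\varphi=\varphi_0\star\varphi_1$ and both are constants, they equal $v_0$ and $v_1$. Advance the claim about $\varphi$.
\end{itemize}
The first three cases preserve (C3). The last gives a claim that the constant $v_0\star v_1$ has value $v$, which is (C1).
\end{proof}

\begin{lemma}\label{lem:compile}
From a quantified proof for $\Pc$ of size $m$, an assisted certificate with helper $\Wc_m$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The driver state consists of a unit index $p$, a number $n$, and a flag \emph{ready} or \emph{busy}. The units other than $p$, in increasing order, are the \emph{work units}. Let $J(s,i,g,q)$ say that the claims held in $q$ have a conflict, or else that all of the following hold.
\begin{enumerate}
\item State $s$ is initial, or unit $p$ holds $(K(s),1)$.
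\item The first $n$ work units hold claims. When the procedure of Lemma~\ref{lem:ask} is run on $(s,i)$ with their bits as answers, their formulas are its first $n$ questions.
\item If the flag is busy, the procedure has a next question $\varphi$. Work unit $n+1$ is in a state $[x,d,\varphi,a^d]$ with $x\in\Phi_m$ and $\tau(x)\le D-d$.
\end{enumerate}
This is decidable in polynomial time. Note that it does not assert the truth of any claim.

If there is a conflict, $\mu$ keeps $g$ and issues the instruction of Lemma~\ref{lem:conflict}, and the rank is $\Delta(q)$. If there is no conflict, the flag is ready, and the procedure has ended, the rank is $0$. In the remaining cases, $\mu$ acts on work unit $n+1$:
\begin{itemize}
\item If ready, it loads the next question $\varphi$ and becomes busy. Condition~3 holds because $\tau(\varphi)\le D$.
\item If busy with $d<D$, it issues $\orig_a$. Condition~3 is preserved because $F$ decreases $\tau$ unless it is already $0$.
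\item If busy with $d=D$, then $x$ is a constant and the unit holds $(\varphi,x)$. The driver issues $\nop$, increments $n$, and becomes ready.
\end{itemize}
In these three cases the rank is
\[
kD+(k-n)(D+2)-e,
\]
where $e=0$ if ready and $e=d+1$ if busy. Each move lowers this expression by one. Since $n<k$, it exceeds $kD$, which bounds $\Delta$. So the rank also decreases when a conflict appears or the procedure ends. Together with Lemma~\ref{lem:conflict}, this proves (A2).

For (A1), let $g_0$ be ready with $n=0$, and choose any $p$ and any initial $q_0$. For (A3), rank $0$ means that the procedure has ended and the held claims have no conflict. The entries of its list are held by distinct units, so the list has no conflict either. By Lemma~\ref{lem:ask}, $\Cons(s,i)$ holds and some unit holds $(K(T(s,i)),1)$. Let $\nu$ set $p$ to that unit, $n$ to $0$, and the flag to ready. Then conditions 1--3 hold for $T(s,i)$ and every $i'$.

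Outside $J$, the values of $r,\mu,\nu$ are irrelevant. All four functions are computable in time $\poly(m)$ from the proof and the configuration, which yields the circuits.
\end{proof}

\begin{lemma}\label{lem:converse}
From a pair certificate or an assisted certificate for $\Pc$, a quantified proof for $\Pc$ can be computed in time polynomial in the sizes of $\Pc$ and the certificate.
\end{lemma}
\begin{proof}
The proof is in the appendix.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Pc$ be a processor given as a Boolean circuit.
\begin{itemize}
\item If $\Pc$ has an assisted certificate, it is self-consistent. If it is also single-instruction correct, it is correct (Lemma~\ref{lem:sound} and Proposition~\ref{prop:correct}).
\item A quantified proof for $\Pc$ of size $m$ yields, in polynomial time, an assisted certificate whose helper and pair certificate depend only on $m$ (Lemma~\ref{lem:compile}).
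\item An assisted certificate for $\Pc$ yields, in polynomial time, a quantified proof (Lemma~\ref{lem:converse}).
\end{itemize}
\end{theorem}

\subsection{Extensions and Limits}

Both translations treat the predicates $s=s^\circ$ and $\Cons(s,i)$ of $\Pc$ as arbitrary circuits. The equivalence therefore holds for every safety property of every sequential circuit. Only the helper's property needs to be self-consistency.

We close with two limits. The first shows that the helper is needed.

\begin{proposition}
Unless $\PSPACE\subseteq\mathrm{P/poly}$, some family of processors has polynomial-size assisted certificates but no polynomial-size pair certificates.
\end{proposition}
\begin{proof}
Extend the processors of Theorem~\ref{thm:sep}(3) by a non-architectural mode, which is \emph{fresh} (initially), \emph{on}, or \emph{off}. A new instruction $\mathsf{arm}$ changes fresh to on and has no other effect. The old instructions act as before. Unless the mode is on, they then reset $(y,w)$ and set the mode to off.

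Lemmas~\ref{lem:replay} and~\ref{lem:converse} give a short quantified proof for the replay processor. Its formula $K$ also works here, because each step acts on the old state as an old step, as the identity, or as an old step followed by a reset. Lemma~\ref{lem:compile} gives a small assisted certificate.

Now let $R$ be a pair certificate. Apply (R1) to $\mathsf{arm}$ in $[z,0,z,\eps]$, and then (R2) to $D$ originals. For $v=f^D(z)$, this shows that $R$ relates $[v,D,z,a^D]$ in mode on to $[v,D,v,\eps]$ in mode off with $y=0$. For any other $v$, these states are unrelated, since $D$ duplicates would lead to a violation of (R3). So $R$ decides whether $v=f^D(z)$.
\end{proof}

\begin{proposition}\label{prop:limit}
Suppose a sound certificate format is checked by polynomial-time computation and unsatisfiability queries that must all succeed. If it has polynomial-size certificates for all self-consistent processors, then $\PSPACE=\Sigma_2^p$.
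\end{proposition}
\begin{proof}
Guessing a certificate places self-consistency in $\Sigma_2^p$. The problem is $\PSPACE$-hard: let the non-architectural state run a polynomial-space machine, and flip an architectural bit on steps from a rejecting configuration. We may assume that the start configuration is not rejecting.
\end{proof}

\section{Related Work}\label{sec:related}

Self-consistency checking goes back to Jones, Seger, and Dill~\cite{jsd}, who compare executions by means of an equivalence relation on states. Our processor model and the soft reset come from~\cite{lmb}. Symbolic initial states were added to SQED in~\cite{s2qed,gapfree}, using two copies of the processor. Ganesan et al.~\cite{ganesan} give start constraints for one copy and prove that they exclude false positives, under assumptions on how a bug-free design behaves afterwards. Chattopadhyay et al.~\cite{aqed} prove a two-run check for accelerators complete, given single-action correctness, when it ranges over reachable start states. These works do not bound the size of the constraints needed for general designs.

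Pair certificates are a form of \emph{self-composition}~\cite{bdr}. The closest proof rule is that of Ish-Shalom et al.~\cite{squeeze}, who verify array programs by simulating each run with a run of smaller rank. It is also known that aligning or reordering executions can simplify invariants~\cite{pdsc,fv}. Lemma~\ref{lem:conflict} uses such an alignment.

IC3~\cite{ic3} searches for clausal invariants. Their weakness on parity is well known, and Luka and Vizel~\cite{pdrer} strengthen the algorithm with extension variables. \emph{Witness circuits}~\cite{witness} certify hardware model checking by an invariant over additional latches. Theorem~\ref{thm:sep}(3) allows both kinds of auxiliary variables. The completeness theorems for history and prophecy variables and for simulations~\cite{al,lv} concern existence and do not bound size.

In \emph{proof complexity}, Ko{\l}odziejczyk and Thapen~\cite{kt} show that a dominance rule used in SAT certification is equivalent to the fragment $G_1$ of $G$. Beckmann and Buss~\cite{bb} characterize polynomial-space reasoning by local improvement principles. The games of~\cite{pb}, the short formulas for reachability~\cite{savitch,sm}, and the ability of $G$ to reason about polynomial space are established tools. Our contribution is to reduce such reasoning about safety to a single design-independent self-consistency lemma, which itself has a one-step proof.

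\section{Conclusion and Future Work}\label{sec:conclusion}

We characterized the strength of self-consistency as a lemma in proofs from symbolic initial states. Unless $\PSPACE\subseteq\NPpoly$, small invariants cannot prove that long QED tests succeed. Once this fact is supplied by a pair certificate, quantifier-free one-step checks match the quantified propositional calculus with SAT-checked steps, up to a polynomial.

The theorem does not say how to find a certificate, and a failed query for a wrongly chosen certificate need not indicate a bug. Our separating processors are also constructed examples. It remains to be seen whether invariant generators applied to (R1)--(R3) find smaller proofs for real designs with checkpoints and replay. Two theoretical questions are to characterize pair certificates without a helper, and to extend the equivalence to deadlock freedom and other liveness properties.

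\appendices
\section{Proofs}

In this appendix, \emph{derivable} means by a derivation that can be constructed in polynomial time. Formulas may contain additional free variables as parameters.

First-order reasoning about bit vectors is available at polynomial cost. Blocks of quantifiers are handled one bit at a time. Renaming of bound variables and the rule $u=v\rightarrow(A(u)\leftrightarrow A(v))$ are derived by induction on $A$. For a circuit $C$, we derive $\exists v\,(v=C(u))$ one output bit at a time, with a case split on that bit. So circuit outputs can serve as terms. Every valid quantifier-free statement about circuits, including binary arithmetic, is one line of kind (P).

\begin{lemma}[Induction]\label{lem:ind}
Let $t$ range over $\ell$-bit numbers. From $B(0)$, and $B(t)\rightarrow B(t+1)$ for $t<2^\ell-1$, the formula $B(t)$ is derivable.
\end{lemma}
\begin{proof}
For $j=0,\dots,\ell$, derive
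\[
B(t)\wedge t\le t'\le t+2^j\rightarrow B(t').
\]
The case $j=0$ follows from the hypothesis. Case $j+1$ follows from two instances of case $j$, with intermediate point $\min(t',t+2^j)$. Finally, put $t=0$.
\end{proof}

We write $E;E'$ for the composition of relations, expressed by an existential quantifier.

\begin{lemma}[Powers]\label{lem:pow}
For a formula $E(u,v)$ and an $\ell$-bit variable $t$, there is a polynomial-size formula $E^t(u,v)$ for which $E^0(u,v)\leftrightarrow u=v$ is derivable, and so is $E^{t+1}\leftrightarrow E^t;E$ for $t<2^\ell-1$.
\end{lemma}
\begin{proof}
Following~\cite{savitch,sm}, let $S_0=E$ and let $S_{j+1}(u,v)$ be
\[
\exists w\,\forall p,q\;\big((p,q)\in\{(u,w),(w,v)\}\rightarrow S_j(p,q)\big).
\]
The size grows additively, and $S_{j+1}\leftrightarrow S_j;S_j$ is derivable. Define $E^t$ as a composition of $\ell$ factors, for $j=\ell-1$ down to $0$. Factor $j$ is $S_j$ if bit $j$ of $t$ is set, and equality otherwise. The statement about $E^0$ is immediate.

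For the successor, split into $\ell$ cases according to the lowest zero bit $j$ of $t$. The factors above $j$ are the same in $E^t$ and $E^{t+1}$. The rest of $E^t;E$ is $S_{j-1};\cdots;S_0;E$. It reduces to $S_j$ by $j$ uses of the equivalence above, and $S_j$ is the rest of $E^{t+1}$.
\end{proof}

\begin{lemma}[Closure]\label{lem:closure}
For a formula $E(u,v)$ there is a polynomial-size formula $E^*$ such that $E^*(u,u)$ and $E^*(u,v)\wedge E(v,v')\rightarrow E^*(u,v')$ are derivable. Moreover, from $B(u,u)$ and $B(u,v)\wedge E(v,v')\rightarrow B(u,v')$, the formula $E^*(u,v)\rightarrow B(u,v)$ is derivable.
\end{lemma}
\begin{proof}
We may replace $E$ by $E\vee u=v$. Let $u$ and $v$ have $h$ bits, put $N=2^h$, and define $E^*=E^{N+1}$ using $\ell=h+2$. Reflexivity and the rule for $B$ follow by induction on the exponent. It remains to derive $E^{N+2}\rightarrow E^{N+1}$.

Fix $u$ and write $A_t=\{v\mid E^t(u,v)\}$. By Lemma~\ref{lem:pow}, $A_t\subseteq A_{t+1}$, and $A_t=A_{t+1}$ implies $A_{t+1}=A_{t+2}$.

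To count $A_t$, consider the relation on pairs of $(h+1)$-bit numbers that sends $(v,n)$, for $n\le v<N$, to $(v+1,n+1)$ if $v\in A_t$, and to $(v+1,n)$ otherwise. By induction on $v\le N$, its $v$-th power sends $(0,0)$ to a unique pair, of the form $(v,n_t(v))$ with $n_t(v)\le v$. Lemma~\ref{lem:pow} thus gives a formula for the graph of $n_t(v)$. A second induction on $v$ shows $n_t(v)\le n_{t+1}(v)$, with strict inequality if some element below $v$ lies in $A_{t+1}\setminus A_t$.

Now induction on $t\le N+1$ gives
\[
A_t=A_{t+1}\quad\text{or}\quad n_t(N)\ge t.
\]
At $t=N+1$ the second alternative is impossible. We have used Lemmas~\ref{lem:ind} and~\ref{lem:pow} a constant number of times, so the derivation has polynomial size.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Each certificate condition is a line of kind (P). Let $R$ be a pair certificate for a processor $\Wc$, and define $K_\Wc(q)=R^*(q,q^\circ)$ by Lemma~\ref{lem:closure}. Apply the rule of that lemma to the formula
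\[
\arch(u)=\arch(v)\wedge\forall j\;R^*(T_\Wc(u,j),T_\Wc(v,j)).
\]
Its premises follow from (R2), (R3), and the two closure properties of $R^*$. This derives (R2) and (R3) for $R^*$. The rest of the proof of Lemma~\ref{lem:pair} is a fixed first-order argument, and yields~\eqref{eq:k1} and~\eqref{eq:k2} for $K_\Wc$. This settles the case of pair certificates.

For an assisted certificate with helper $\Wc$, put
\begin{align*}
H(s,i,g,q)&=J(s,i,g,q)\wedge K_\Wc(q),\\
K(s)&=\forall i\,\exists g,q\;H(s,i,g,q).
\end{align*}
Line~\eqref{eq:k1} follows from (A1) and $K_\Wc(q_0)$. Let $Z(t)$ say that $H(s,i,g,q)$ holds for some $g,q$ with $r(s,i,g,q)\le t$. The formula $K_\Wc$ supplies the consistency hypothesis of (A2) and is preserved by steps of $\Wc$. Hence $Z(t+1)\rightarrow Z(t)$ is derivable. Lemma~\ref{lem:ind}, applied to $Z(t)\rightarrow Z(0)$, gives $K(s)\rightarrow Z(0)$. By (A3), $Z(0)$ implies $\Cons(s,i)$ and $K(T(s,i))$. This is~\eqref{eq:k2}.
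\end{proof}

\end{document}
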